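# Two-Timescale Volt/VAR Control on Radial Feeders: A Threshold at Half a Switching Step

Claude

*Autonomous unpublished manuscript*

**Abstract**—Volt/VAR control must schedule capacitor banks and a tap changer on a slow timescale, paying for each operation, while inverters respond on a fast one. We study this mixed-integer problem on balanced radial feeders with constant-power injections, under an explicit loading condition, with AC power flow and without over-satisfaction of load. For every θ > 1/2, one second-order cone program followed by a deadband rule meets the voltage limits to within θ switching steps plus a term quadratic in the loading. If capacitor switching costs are proportional to step sizes, the total cost is at most the operating cost of any feasible schedule, plus 2θ/(2θ−1) times its switching cost, plus an explicit additive term per time slot. The factor is independent of the number of devices and of the horizon. For every θ < 1/2, meeting the limits to within θ steps is NP-hard, even when the quadratic term is negligible. A variant that sees only the current period, and is given extra tolerance, loses one further factor. That factor is of optimal order for its additive cost.

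## I. INTRODUCTION

Farivar, Clarke, Low and Chandy [1] posed Volt/VAR control (VVC) as a problem on two timescales. Mechanical devices wear out and should move rarely, so their settings are fixed over long periods, within which inverters follow the solar output. The authors solved the inverter subproblem by a second-order cone program (SOCP), assuming that loads may be over-satisfied. For the full problem they offered a dynamic program with $k2^m$ states, for $k$ taps and $m$ capacitors. For large $m$ they suggested thresholding a continuous solution.

Thresholding carries no useful guarantee. If $m$ neighboring capacitors have relaxed values hovering around $1/2$, it errs by about $m/2$ voltage steps and may switch all of them in every period. Over-satisfaction is also unsuitable here, since it lets one leave every capacitor on and absorb the surplus in fictitious load.

The continuous problem has since received much attention [3]–[5]. The discrete one is usually treated by branching or by rounding heuristics [6]–[8]. Approximation schemes exist for one period with discrete demands [9] and for polynomial problems of bounded treewidth [10]. Coupling many devices across many time slots destroys the treewidth bound. Exact AC feasibility on trees is NP-hard [11], but this does not say how much tolerance restores tractability. In integer optimal control, the standard rounding methods give no general a priori bound on switching cost [12]. We know of no earlier efficient method for the problem of [1] that bounds both voltage error and switching cost independently of the number of devices.

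This paper gives such a method, for the model and loading condition of Section II.

1. A causal deadband rule converts any continuous schedule into a discrete one. The linearized voltage error stays within $\theta>1/2$ steps at every bus. Switching, weighted by step size, grows by a factor of at most $K=2\theta/(2\theta-1)$ (Theorem 1).
2. Combined with one SOCP, the rule approximates the full AC problem, with a voltage tolerance and an additive operating cost. The relaxation need not be exact (Theorem 2).
3. A version that knows only the current period has a similar guarantee, with a larger switching factor and tolerance (Theorem 3).
4. Any tolerance below half a step is NP-hard to attain (Theorem 4).

Section III proves the first two results, Section IV the third, and Section V the fourth.

## II. PROBLEM FORMULATION

### A. Two timescales

There are $M$ periods, indexed by $T$, each with $N$ slots, indexed by $t$. Switched devices are set once per period and inverters once per slot.

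### B. Power flow equations and constraints

The feeder is a tree with substation bus $0$ and buses $1,\dots,n$. Line $i$ joins bus $i$ to its parent $i^-$ and has impedance $z_i=r_i+\mathrm ix_i$, with $r_i\ge0$ and $x_i>0$. Let $\mathcal P_j$ be the set of lines from $0$ to $j$, and let $\mathcal D_i$ be the subtree rooted at $i$. Put

$$Z_{jk}=\sum_{i\in\mathcal P_j\cap\mathcal P_k}z_i,\qquad X=\operatorname{Im}Z,\qquad H_{jk}=\sum_{i\in\mathcal P_j\cap\mathcal P_k}|z_i|.$$

A bar denotes complex conjugation and $\|\cdot\|$ is the maximum norm.

Let $s_i$ be the net injection, $v_i$ the squared voltage, $\ell_i$ the squared current and $S_i$ the sending-end flow. The DistFlow equations [2] and the voltage limits are

$$S_i=z_i\ell_i-s_i+\sum_{k:\,k^-=i}S_k,\tag{1}$$

$$v_i=v_{i^-}-2\operatorname{Re}(\bar z_iS_i)+|z_i|^2\ell_i,\tag{2}$$

$$\ell_iv_{i^-}=|S_i|^2,\tag{3}$$

$$v^{\min}\le v_i\le v^{\max}.\tag{4}$$

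On a tree, (1)–(3) with $v>0$ are equivalent [3] to the phasor equations

$$V_j=V_0+\sum_kZ_{jk}\bar s_k/\bar V_k,\qquad V_0=\sqrt{v_0}.\tag{5}$$

Here $v_j=|V_j|^2$ and $\ell_i=|J_i|^2$, where $J_i=\sum_{k\in\mathcal D_i}\bar s_k/\bar V_k$. As in the relaxed problem of [1], we impose no current limits and no substation VAR limit.

### C. Switched controller and inverter models

Each bus $i$ in a nonempty set $\mathcal C$ has a capacitor bank with step size $b_i>0$ and setting $c_i\in\{0,\dots,c_i^{\max}\}$. Elsewhere $b_i=0$. The tap changer is device $0$. Its setting $c_0\in\{0,\dots,c_0^{\max}\}$ gives $v_0=v^{\rm b}+\tau c_0$. If there is no tap changer, $\tau=c_0^{\max}=0$. The injections are

$$s_j=s_j^{\rm d}(t)+\mathrm i\,(q_j+b_jc_j),\qquad |q_j|\le q_j^{\max}(t),$$

where $s^{\rm d}$ is the given generation minus load and $q_j$ is the inverter output. We write $\mathcal Y=\prod_i[0,c_i^{\max}]$ for the box of continuous settings.

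The largest linearized voltage step of a capacitor, and the combined step, are

$$\Delta=\max_{i\in\mathcal C}2X_{ii}b_i,\qquad \Delta_+=\Delta+\tau .$$

### D. Loading condition

Let $\sigma_j=|s_j^{\rm d}(t)|+q_j^{\max}(t)+b_jc_j^{\max}$ and $\Sigma_i=\sum_{k\in\mathcal D_i}\sigma_k$. Let $\sigma$ be the maximum of $\sum_j\sigma_j$ over all slots. Throughout, we assume known constants $\mu>0$ and $\xi\le1/6$ such that, for all buses, slots and taps,

$$\sum_kH_{jk}\sigma_k=\sum_{i\in\mathcal P_j}|z_i|\Sigma_i\le\xi\mu^2,\qquad (1+\xi)\mu\le V_0\le\tfrac32\mu,\qquad v^{\min}>\xi^2\mu^2.\tag{6}$$

Thus $\xi$ bounds the relative voltage deviation that all injections together can cause.

As in [15], the right side of (5) maps the ball $\|V-V_0\|\le\xi\mu$ into itself and contracts by the factor $\xi$. We call its fixed point *the power flow*. It satisfies $\mu\le|V_j|\le\frac53\mu$ and $\ell_i\le\Sigma_i^2/\mu^2$. Subtracting two copies of (5) shows that no other solution has $\min_j|V_j|>\xi\mu$. So no other solution satisfies (4).

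Let $\kappa\ge1$ be the least constant with $\|Z\eta\|\le\kappa\|X\eta\|$ for all real $\eta$ supported on $\mathcal C$. It enters only the additive cost and a refined voltage bound. If $r/x$ is uniform, then $\kappa=|z|/x$. In general, summation by parts shows that $\kappa$ is at most $\max_i|z_i|/x_i$ plus the largest variation of $r/x$ along a path from the root.

### E. VVC optimization problem

A *dispatch* consists of integer settings $c(1),\dots,c(M)$ and inverter outputs for every slot. The initial setting $c(0)$ is given. A dispatch is *feasible* if its power flows satisfy (4), and *$\varepsilon$-feasible* if they satisfy (4) with both limits widened by $\varepsilon$.

As in [1], the cost of a slot is the line loss plus a conservation voltage reduction term,

$$\sum_ir_i\ell_i+\sum_j\alpha_jv_j,\qquad\alpha_j\ge0.\tag{7}$$

Let $F$ be the sum of (7) over all slots. The switching cost is

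$$C=\sum_T\sum_iw_i\,|c_i(T)-c_i(T-1)|,\qquad w_i>0 .$$

The VVC problem is to minimize $F+C$ over feasible dispatches. Put

$$\omega=\frac{\max_{i\in\mathcal C}w_i/b_i}{\min_{i\in\mathcal C}w_i/b_i}.$$

Then $\omega=1$ when capacitor switching costs are proportional to step sizes, and in particular for identical banks. The tap cost $w_0$ is arbitrary.

## III. SLOW-TIMESCALE CONTROL: RELAXATION AND DEADBAND ROUNDING

### A. The deadband rule

For a vector $e$ indexed by the devices, define

$$(Ge)_0=e_0,\qquad (Ge)_i=\frac2\Delta\sum_{k\in\mathcal C}X_{ik}b_ke_k\quad(i\in\mathcal C).$$

This is the linearized voltage effect of $e$, measured in steps. Note that $G_{ii}\le1$.

Set $\beta_0=w_0$, and $\beta_i=b_i\min_{k\in\mathcal C}(w_k/b_k)$ for $i\in\mathcal C$. Then $\beta_i\le w_i\le\omega\beta_i$. Define

$$|e|_\beta=\sum_i\beta_i|e_i|,\qquad \langle e,e'\rangle=\sum_i\beta_ie_i(Ge')_i,\qquad E(e)=\tfrac12\langle e,e\rangle .$$

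Since $X$ is symmetric and positive definite, $\langle\cdot,\cdot\rangle$ is an inner product. For a sequence $y$, write $C_\beta(y)=\sum_T|y(T)-y(T-1)|_\beta$.

**Lemma 1:**

(a) If $e\ne0$, some device $i$ has $|(Ge)_i|=\|Ge\|$ and $e_i(Ge)_i>0$. Moreover $|2\sum_kX_{jk}b_ke_k|\le\Delta\|Ge\|$ at every bus $j$.

(b) For every $d$ there is an $h$ with $\|Gh\|\le1$, $\langle d,h\rangle=|d|_\beta$, $h_id_i\ge0$ for all $i$, and $h_i=0$ wherever $d_i=0$.

*Proof:* The relation $\varphi=X\eta$, with $\varphi_0=0$, is equivalent to

$$\eta_j=\sum_{k\sim j}(\varphi_j-\varphi_k)/x_{jk},$$

where $x_{jk}$ is the reactance between the neighbors $j$ and $k$. Suppose $\max\varphi>0$, and take a maximizer $j$ nearest the root. Its parent has a smaller value and no neighbor has a larger one, so $\eta_j>0$. The same holds for a negative minimum, with signs reversed.

Taking $\eta_k=b_ke_k$ proves (a) for the capacitors. For the tap it is immediate.

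For (b), let $\varphi_i=\operatorname{sign}d_i$ at the capacitor buses with $d_i\neq0$. Extend $\varphi$ so that $\varphi_0=0$ and $\eta=X^{-1}\varphi$ vanishes at all remaining buses. The first paragraph gives $\|\varphi\|\le1$. The formula for $\eta$ then gives $\eta_id_i\ge0$. Take $h_i=\Delta\eta_i/(2b_i)$ for $i\in\mathcal C$, and $h_0=\operatorname{sign}d_0$. ∎

Fix $\theta>1/2$ and let $K=2\theta/(2\theta-1)$. A *plan* is a sequence $y(T)\in\mathcal Y$ with $y(0)=c(0)$.

**Deadband rule.** In period $T$, start with $c=c(T-1)$ and move a point $a$ along the segment from $y(T-1)$ to $y(T)$. Whenever $\|G(c-a)\|\ge\theta$, halt $a$. While this inequality holds, choose $i$ by Lemma 1(a) for $e=c-a$, and change $c_i$ by $-\operatorname{sign}e_i$. Then resume. When $a=y(T)$ and $\|G(c-a)\|<\theta$, output $c(T)=c$.

The motion of $a$ is internal to the computation. Only the net change from $c(T-1)$ to $c(T)$ is carried out on the feeder.

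**Theorem 1:** For every plan, the rule outputs valid integer settings with

$$\|G(c(T)-y(T))\|<\theta\ \text{ for all }T,\qquad C_\beta(c)\le K\,C_\beta(y).$$

It makes at most $KM\big(c_0^{\max}+\sum_{i\in\mathcal C}b_ic_i^{\max}/\min_{k\in\mathcal C}b_k\big)$ unit changes.

*Proof:* If $e_i>0$, then $c_i>a_i\ge0$, so $c_i$ can be lowered. If $e_i<0$, then $c_i<c_i^{\max}$, so it can be raised. Thus the settings remain valid.

We follow the energy $E(c-a)$, which starts at zero and is never negative. While $a$ moves, $\|Ge\|<\theta$, so

$$\dot E=-\sum_i\beta_i\dot a_i(Ge)_i\le\theta\,|\dot a|_\beta .$$

A unit change of device $i$ changes the energy by

$$-\beta_i|(Ge)_i|+\tfrac12\beta_iG_{ii}\le-(\theta-\tfrac12)\beta_i .$$

Hence the sum of $\beta_i$ over all unit changes is at most $\theta C_\beta(y)/(\theta-\frac12)=KC_\beta(y)$. In particular there are finitely many halts, so every period ends with $\|Ge\|<\theta$.

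The tap and the capacitors contribute separate terms to $E$. The bound therefore holds for each group alone, which gives the count. ∎

The factor $K$ is within an additive $1$ of the best possible, even for offline rounding. Take one on/off capacitor and $\theta<1$. A plan that alternates between values just below $1-\theta$ and just above $\theta$ forces an operation in every period. So no factor below $1/(2\theta-1)=K-1$ is possible. For $\theta\ge1$, sweeping through a large bank rules out any factor below $1$, and $1\ge K-1$.

Descent of a quadratic energy by single flips goes back to Hopfield [17]. The quadratic form of $X$ is the potential of local inverter control in [16]. Gupta et al. [13] use local search on a quadratic potential for dynamic edge orientation. For general vector balancing in dimension $n$, they need $O(n\log T)$ sign changes per update over $T$ updates. Here the maximum principle gives a constant: the largest error always sits at a device that is able to correct it.

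### B. The relaxation and its AC error

In each slot, allow the settings to range over $\mathcal Y$, keep (1), (2), (4) and the inverter limits, and replace (3) by

$$|S_i|^2\le\ell_iv_{i^-},\qquad \ell_i\le\Sigma_i^2/\mu^2 .\tag{8}$$

The first inequality is the cone of [1]. The second holds for every power flow. Call a solution a *relaxed point*, and call it *tight* if it satisfies (3). Define

$$\operatorname{tol}(\lambda)=\lambda\Delta_++2\xi^2\mu^2,$$

$$\operatorname{exc}(\lambda)=\operatorname{tol}(\lambda)\sum_j\alpha_j+3\sigma\big(\kappa\lambda\Delta_+/\mu^2+\xi^2\big).$$

**Lemma 2:** Take a relaxed point with setting $y$, and let $c\in\mathcal Y$ satisfy $\|G(c-y)\|\le\lambda$. Let $v'$ be the squared voltages of the power flow with setting $c$ and the same inverter outputs. Then $\|v'-v\|\le\operatorname{tol}(\lambda)$, and the cost (7) increases by at most $\operatorname{exc}(\lambda)$.

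If the relaxed point is tight, $\operatorname{tol}(\lambda)$ may be replaced by $(1+11\kappa\xi)\lambda\Delta_+$, and the term $\xi^2$ in $\operatorname{exc}$ may be dropped.

*Proof:* *Step 1: voltages.* Let $\hat v=v_0+2\operatorname{Re}(\bar Zs)$. Solving (1)–(2) gives

$$\hat v_j-v_j=\sum_k\ell_k\big[2\operatorname{Re}(\bar Z_{jk}z_k)-\mathbf 1_{k\in\mathcal P_j}|z_k|^2\big].$$

All impedances lie in the first quadrant, so each bracket lies in $[0,2H_{jk}|z_k|]$. By (6),

$$\sum_kH_{jk}|z_k|\Sigma_k^2\le\sum_l\sigma_lH_{jl}\sum_{k\in\mathcal P_l}|z_k|\Sigma_k\le\xi^2\mu^4 .$$

Therefore every relaxed point and every power flow satisfies

$$0\le\hat v_j-v_j\le2\xi^2\mu^2 .\tag{9}$$

Put $\eta_k=b_k(c_k-y_k)$. Then $\hat v'-\hat v=\tau(c_0-y_0)+2X\eta$, which has norm at most $\lambda\Delta_+$ by Lemma 1(a). Together with (9), this gives $\|v'-v\|\le\operatorname{tol}(\lambda)$.

*Step 2: losses at the same setting.* Let $(S^\circ,\ell^\circ,v^\circ)$ be the power flow with setting $y$. By (1), (6) and (8),

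$$|S_i^\circ-S_i|\le\sum_{k\in\mathcal D_i}|z_k|\Sigma_k^2/\mu^2\le\xi\Sigma_i .$$

By (9), $v\le(1+\xi^2)^2v^\circ$. Hence $\sqrt{\ell_i^\circ}\le\sqrt{\ell_i}+(\xi+\xi^2)\Sigma_i/\mu$, and so $\ell_i^\circ-\ell_i\le3\xi\Sigma_i^2/\mu^2$. Since $\sum_ir_i\Sigma_i^2\le\xi\mu^2\sigma$, the loss increases by at most $3\xi^2\sigma$. A tight point is itself the power flow, so in that case this step costs nothing.

*Step 3: comparison of two power flows.* Let $V$ and $V'$ be the power flows with settings $y$ and $c$. Define

$$W=V'-V,\qquad U=-\mathrm iZ\eta,\qquad \nu=|W_0|+\|U\|/\mu .$$

Then $\operatorname{Re}U=X\eta$, $\|U\|\le\xi\mu^2$ and $\nu\le\kappa\lambda\Delta_+/(2\mu)$.

Write $\nabla\varphi_i=\varphi_i-\varphi_{i^-}$. Since $U_0=0$, summation by parts along a path gives

$$\Big|\sum_{i\in\mathcal P_k}\psi_i\nabla U_i\Big|\le\|U\|\big(|\psi_k|+\operatorname{Var}\psi\big),\tag{10}$$

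where $\operatorname{Var}$ is total variation along the path. The same holds for $\bar U$.

Let $g=1/\bar V$, $\gamma_i=g_ig_{i^-}$ and $A_i=\sum_{k\in\mathcal D_i}\eta_k$. Then $\nabla g_i=-\bar z_i\bar J_i\gamma_i$. By (6), along any path from the root,

$$\operatorname{Var}g\le\xi/\mu,\qquad\operatorname{Var}\gamma\le2\xi/\mu^2 .$$

Since $\nabla U_i=-\mathrm iz_iA_i$, we also have

$$-\mathrm iA_i\nabla g_i=\bar J_i\gamma_i\nabla\bar U_i .\tag{11}$$

For any $\varphi$ with $\varphi_0=0$, we have $\sum_k\eta_k\varphi_k=\sum_iA_i\nabla\varphi_i$. Apply this to $\varphi_k=Z_{jk}g_k$ and use (11):

$$-\mathrm i\sum_kZ_{jk}\eta_kg_k=\sum_{i\in\mathcal P_j}g_i\nabla U_i+\sum_ks_k\bar g_k\sum_{i\in\mathcal P_k}Z_{ji^-}\gamma_i\nabla\bar U_i .$$

The first sum on the right differs from $g_jU_j$ by at most $\xi\|U\|/\mu$. By (10), the inner sum of the second term has modulus at most $2(1+\xi)H_{jk}\|U\|/\mu^2$. So the left side differs from $g_jU_j$ by at most $(3+2\xi)\xi\|U\|/\mu\le\frac{10}3\xi\nu$.

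Subtracting the two instances of (5) gives

$$W_j=W_0-\mathrm i\sum_kZ_{jk}\eta_kg_k+\sum_kZ_{jk}\bar s_k'\big(1/\bar V_k'-1/\bar V_k\big).$$

The last sum has modulus at most $\xi\|W\|$. As $\xi\le1/6$, it follows that $\|W\|\le2\nu$ and

$$W_j=W_0+g_jU_j+\rho_j,\qquad|\rho_j|\le\tfrac{16}3\xi\nu .$$

Now expand $|V_j'|^2-|V_j|^2=\operatorname{Re}[(\bar V_j+\bar V_j')W_j]$ term by term:

- $W_0$ contributes $v_0'-v_0$, up to an error $2\xi\mu\nu$;
- $g_jU_j$ contributes $2(X\eta)_j$, up to an error $2\xi\mu\nu$;
- $\rho_j$ contributes at most $18\xi\mu\nu$ in modulus.

The total error is at most $22\xi\mu\nu\le11\kappa\xi\lambda\Delta_+$. This proves the voltage bound for tight points.

*Step 4: losses of the two power flows.* The complex loss of a power flow is $\sum_ks_k(1-V_0/V_k)$. Its change is

$$\sum_ks_k'\,\frac{V_0W_k-W_0V_k}{V_kV_k'}+\mathrm i\sum_k\eta_k(1-V_0\bar g_k).$$

Since $V_0/|V_k|\le1+\xi$, the first sum has modulus at most $\frac{10}3\sigma\nu/\mu$. By the conjugate of (11), the second term equals

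$$-V_0\sum_k\bar s_kg_k\sum_{i\in\mathcal P_k}\bar\gamma_i\nabla U_i .$$

By (10), its modulus is at most $(1+\xi)(1+2\xi)\sigma\nu/\mu$. The total is at most $5\sigma\nu/\mu\le3\sigma\kappa\lambda\Delta_+/\mu^2$. Adding Step 2 and the change in $\sum_j\alpha_jv_j$ completes the proof. ∎

### C. The full two-timescale problem

Let $\tilde J_T(y)$ be the least sum of (7) over the slots of period $T$, taken over relaxed points with setting $y$. It is $+\infty$ if some slot has no such point. This function is convex, and the problem

$$\min_{y(1),\dots,y(M)\in\mathcal Y}\ \sum_T\tilde J_T(y(T))+\omega K\,C_\beta(y)\tag{12}$$

is a single SOCP of size $O(nMN)$. We follow the usual convention of treating convex programs as solved exactly. If (12) is infeasible, so is the VVC problem.

**Theorem 2:** Assume (6) and let $\theta>1/2$. Solve (12), keep its inverter outputs, and round its settings by the deadband rule. The resulting dispatch is $\operatorname{tol}(\theta)$-feasible. For every feasible dispatch, with costs $F^*$ and $C^*$,

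$$F+C\le F^*+\omega K\,C^*+MN\operatorname{exc}(\theta).$$

If the solution of (12) is tight, the refined bounds of Lemma 2 apply. The running time is polynomial in the input size, $K$, $\sum_ic_i^{\max}$ and the ratio of the largest to the smallest capacitor step size.

*Proof:* Theorem 1 and Lemma 2 give the voltage bound and

$$F\le\sum_T\tilde J_T(y(T))+MN\operatorname{exc}(\theta),\qquad C\le\omega C_\beta(c)\le\omega KC_\beta(y).$$

A feasible dispatch is a feasible point of (12) with objective at most $F^*+\omega KC^*$. This gives the cost bound. Each halting point of the rule is found by solving scalar linear equations, and Theorem 1 bounds the number of unit changes. ∎

For example, with identical banks and $\theta=1$, the switching factor is $2$ and the tolerance is one combined step plus $2\xi^2\mu^2$. For $\xi=0.05$ and $\mu\le1$ per unit, the latter term is at most about $0.25\%$ in voltage magnitude. To meet the limits exactly, tighten them by $\operatorname{tol}(\theta)$ in (12). The comparison is then with dispatches that meet the tightened limits.

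## IV. CONTROL WITHOUT LONG-RANGE FORECASTS

Suppose now that the data of period $T$ are revealed only when that period begins. Let

$$\Gamma=\max_i(Gc^{\max})_i$$

be the control range, measured in steps. It counts each capacitor only to the extent that it affects a given bus. So it need not grow when electrically separate feeders are added.

Fix $\epsilon>0$ and set $a(0)=c(0)$. In period $T$, let $(a(T),y(T))$ solve the convex program

$$\min_{a,y\in\mathcal Y}\ \tilde J_T(y)+\frac{\omega K}{\epsilon}E\big(a-a(T-1)\big)\quad\text{subject to}\quad\|G(a-y)\|\le\epsilon.\tag{13}$$

Apply the deadband rule to the plan $a(T)$, and use the inverter outputs that attain $\tilde J_T(y(T))$.

**Theorem 3:** Assume (6), let $\theta>1/2$, and suppose the VVC problem is feasible. This controller is $\operatorname{tol}(\theta+\epsilon)$-feasible. For every feasible dispatch, including one chosen in hindsight,

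$$F+C\le F^*+\omega K\frac\Gamma\epsilon\,C^*+MN\operatorname{exc}(\theta+\epsilon).$$

*Proof:* Let $c^*(T)$ be the settings of the comparison dispatch. Fix $T$ and abbreviate $a=a(T)$, $y=y(T)$, $c^*=c^*(T)$ and $d=a(T-1)-a$. Take $h$ from Lemma 1(b). For small $\zeta>0$, consider the pair

$$a+\zeta(c^*-a+\epsilon h),\qquad y+\zeta(c^*-y).$$

It satisfies the norm constraint in (13), because $\|Gh\|\le1$. It also lies in $\mathcal Y\times\mathcal Y$. Indeed, if $a_i=0$ then $d_i\ge0$ and hence $h_i\ge0$, and the case $a_i=c_i^{\max}$ is symmetric.

Optimality of $(a,y)$, convexity of $\tilde J_T$ and $\langle d,h\rangle=|d|_\beta$ give, as $\zeta\to0$,

$$\tilde J_T(y)+\omega K|d|_\beta\le\tilde J_T(c^*)+\frac{\omega K}\epsilon\langle d,a-c^*\rangle .\tag{14}$$

Put $E_T=E(a(T)-c^*(T))$. Then

$$\langle d,a-c^*\rangle\le E\big(a(T-1)-c^*(T)\big)-E_T\le E_{T-1}-E_T+\Gamma\,|c^*(T)-c^*(T-1)|_\beta .$$

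The second inequality follows by integrating along the segment from $c^*(T-1)$ to $c^*(T)$, since $\|Ge\|\le\Gamma$ for every difference $e$ of two points of $\mathcal Y$.

Summing (14), with $E_0=0$, gives

$$\sum_T\tilde J_T(y(T))+\omega KC_\beta(a)\le F^*+\omega K\frac\Gamma\epsilon\,C^* .$$

By Theorem 1, $C\le\omega KC_\beta(a)$ and $\|G(c(T)-y(T))\|\le\theta+\epsilon$. Lemma 2 finishes the proof. ∎

The telescoping argument is that of dynamic regret [18]. The vector $h$ plays the role of the sign test function in $L^1$ estimates for elliptic equations [19]. The closest result for continuous variables is [14], which chases packing and covering constraints of row sparsity $d$, given slack $\epsilon$, with ratio $O(\epsilon^{-1}\log(d/\epsilon))$.

**Proposition 1:** Let $A\ge1$ and let $\Gamma\ge16A$ be an integer. There is a two-bus feeder with range $\Gamma$ and the following property. If an online controller, possibly randomized, guarantees $\mathbb E[F+C]\le F^*+R\,C^*+A\Delta MN$ with $R\ge0$, then $R\ge\Gamma/(100A)$.

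*Proof:* Take $r_1=x_1=\delta$, $v_0=1$, $N=1$, $\alpha=0$, no inverter and nonbinding voltage limits. Use one bank with $\Gamma$ steps of size $b$, initially off, and set $w_1=\Delta=2\delta b$. Let $s^{\rm d}=\mathrm i\zeta_T$, with independent fair signs $\zeta_T$.

The loss is $\delta(\zeta_T+bc)^2/v_1$. If $b$ and $\delta/b$ are small enough, it differs from $\delta+\Delta\zeta_Tc$ by at most $\Delta/2$. Subtract $\delta$ per period and divide all costs by $\Delta$.

The controller pays at least $\zeta_Tc(T-1)-\frac12$ in period $T$, so its expected total is at least $-M/2$. Compare it with the dispatch that turns the whole bank on at the start if $\sum_T\zeta_T<0$, and otherwise does nothing. Taking expectations,

$$-\frac M2\le-\frac\Gamma2\,\mathbb E\Big|\sum_T\zeta_T\Big|+\frac M2+\frac{R\Gamma}2+AM .$$

Khintchine's inequality now gives $R\ge\sqrt{M/3}-4AM/\Gamma$. Choose $M=\lfloor\Gamma/(16A)\rfloor^2$. ∎

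On this feeder, Theorem 3 with $\theta=\epsilon\ge1$ has additive cost $O(\epsilon\Delta)$ per slot and factor at most $2\Gamma/\epsilon$. Its trade-off between additive cost and switching factor is therefore optimal up to absolute constants.

## V. HARDNESS BELOW HALF A STEP

Without a tap changer, and when $\xi^2\mu^2$ is small relative to $\Delta$, Theorem 2 attains any fixed tolerance above $\Delta/2$. We show that this constant is the computational threshold.

**Theorem 4:** Fix $0\le\theta<1/2$ and $\varepsilon_0>0$. It is NP-hard to distinguish feasible VVC instances from instances that have no $\theta\Delta$-feasible dispatch. This holds with one period, no tap changer, identical on/off capacitors, $r_i=x_i$ on all lines, condition (6), and $2\xi^2\mu^2\le\varepsilon_0\Delta$.

*Proof:* Choose an integer $p$ and a rational $\varepsilon\in(0,\varepsilon_0]$ such that $\theta'=\theta+4\varepsilon$ satisfies

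$$(2p+1)\theta'+1<p,\qquad 2\theta'+\varepsilon<1 .$$

*Step 1: a Boolean system.* We use the hardness of Label Cover [21], [22]. There is a finite label set $\Lambda$, depending only on $p$, for which the following problem is NP-hard. The input is a bipartite graph with a map $\pi:\Lambda\to\Lambda$ on each edge $(u,u')$. A labeling satisfies the edge if $\pi$ sends the label of $u$ to the label of $u'$. One must distinguish the case where some labeling satisfies all edges (YES) from the case where every labeling satisfies less than a fraction $1/p$ of them (NO).

Introduce a bit $f_u(B)$ for each vertex $u$ and each $B\subseteq\Lambda$. Require:

(i) $f_u(\emptyset)=0$ and $f_u(\Lambda)=1$;

(ii) $f_{u'}(B)=f_u(\pi^{-1}B)$ on each edge;

(iii) for all distinct labels $\lambda_1,\dots,\lambda_p$ and all sets $B_k\not\ni\lambda_k$,

$$\sum_{k=1}^p\big[f_u(B_k\cup\{\lambda_k\})-f_u(B_k)\big]<p .$$

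In the YES case, let $f_u(B)$ indicate whether $B$ contains the label of $u$. This satisfies (i) and (ii). In each sum (iii), at most one bracket is nonzero, and that bracket equals $1$.

Conversely, suppose (i)–(iii) hold. Call $\lambda$ *pivotal* for $u$ if adding it to some set changes $f_u$ from $0$ to $1$. By (i) and (iii), each vertex has at least one and fewer than $p$ pivotal labels. Let $\lambda$ be pivotal for $u'$ at the set $B$. Add the elements of $\pi^{-1}(\lambda)$ to $\pi^{-1}B$ one at a time. By (ii), one of them is pivotal for $u$. A random choice of pivotal labels therefore satisfies each edge with probability at least $1/p$. So (i)–(iii) have no solution in the NO case.

*Step 2: the feeder.* A *long* line has $r=x=\delta/2$, and a *short* line has $r=x=\delta\eta/2$. Join bus $1$ to the root by a short line, and place an inverter there. For each bit, join a leaf to bus $1$ by a long line.

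For each constraint (iii), attach to bus $1$ a *spine*, which is a path of $4p$ short lines. Number its buses $0,\dots,4p$, starting at bus $1$. The even spine buses carry inverters. Spine bus $2k-1$ is joined by a long line to a leaf $l_k$, for $k=1,\dots,2p$. The leaves $l_{2k-1}$ and $l_{2k}$ represent copies of $f_u(B_k\cup\{\lambda_k\})$ and $f_u(B_k)$.

Each of the $m$ leaves carries an on/off capacitor with $b=1$. Take $\eta=\varepsilon/((4p+1)m)$, so that $\delta\le\Delta\le(1+\varepsilon)\delta$. Set $v_0=1$ and use the voltage limits $1\pm10\delta$. In each slot, an inverter is either *inactive*, with $q^{\max}=0$, or *active*, with $q^{\max}=10/\eta$.

Let $\varphi=(2/\delta)X\operatorname{Im}s$. The capacitors contribute a value in $[c_l,c_l+\varepsilon]$ to $\varphi$ at each leaf $l$, and a value in $[0,\varepsilon]$ at every other bus.

For any vector $o$, the real injections $s^{\rm d}=(2X/\delta)^{-1}o$ give $\hat v=1+\delta(o+\varphi)$. For $a\in\{0,1,2\}$, a slot *imposes* $\varphi_j\le a$ by taking $o_j=10-a-2\varepsilon$. It *imposes* $\varphi_j\ge a$ by taking $o_j=-10-a+2\varepsilon$. All other entries of $o$ are zero.

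None of the injections depends on $\delta$. With $\mu=4/5$, we can therefore choose an inverse-polynomial $\delta$ such that (6) holds and $2\xi^2\mu^2\le\varepsilon\delta$. Then (9) yields two facts.

- If $\|\varphi\|\le6$ and the imposed inequalities hold to within $\varepsilon$, the voltage limits are met.
- In a $\theta\Delta$-feasible dispatch, the imposed inequalities hold to within $\theta'$.

*Step 3: the slots.* All slots belong to one period, so they share the setting $c$. For each type of slot we check both that it forces the required relation and that the YES assignment meets the limits.

*Constants.* For each bit fixed by (i), make all inverters inactive and impose $\varphi_l\le0$ or $\varphi_l\ge1$, as appropriate. This forces the required value of $c_l$. That value satisfies the imposed inequality to within $\varepsilon$.

*Equalities.* Let $(l,l')$ be an ordered pair of leaves that must agree, either by (ii) or because one is a copy of the other. Activate only the inverter at bus $1$, which shifts all of $\varphi$ by a common amount. Impose $\varphi_l\le0$ and $\varphi_{l'}\ge0$. Then $c_l-c_{l'}\le2\theta'+\varepsilon<1$, so the two orders together force $c_l=c_{l'}$. When $c_l=c_{l'}$, the shift $-c_l$ meets the limits.

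*Constraints (iii).* Activate only the inverters of the corresponding spine, including bus $1$. Let $\zeta_k$ be the value of $\varphi$ at spine bus $2k$. Flow balance at spine bus $2k-1$ gives

$$\varphi_{l_k}=\tfrac12(\zeta_{k-1}+\zeta_k)+(1+\eta/2)\,c_{l_k}.$$

With $Q=\sum_{k=1}^p(c_{l_{2k-1}}-c_{l_{2k}})$, the alternating sum telescopes:

$$\sum_{k=1}^p(\varphi_{l_{2k-1}}-\varphi_{l_{2k}})=\tfrac12(\zeta_0-\zeta_{2p})+(1+\eta/2)\,Q .$$

Impose $\varphi_{l_k}\le0$ for odd $k$ and $\varphi_{l_k}\ge0$ for even $k$. Also impose $\zeta_0\ge0$ and $\zeta_{2p}\le2$. Every $\theta\Delta$-feasible dispatch then has

$$(1+\eta/2)\,Q\le(2p+1)\theta'+1<p,$$

which implies (iii).

In the YES case, take $\zeta_0=0$ and $\zeta_k=-\zeta_{k-1}-2c_{l_k}$. Then $\zeta_k\in\{0,2\}$ for even $k$ and $\zeta_k\in[-4,0]$ for odd $k$. Each $\varphi_{l_k}$ lies in $[0,\varepsilon]$, and $\|\varphi\|\le6$. By flow balance, these values need inverter outputs of magnitude at most $10/\eta$. So the limits are met.

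Thus YES instances are feasible. A $\theta\Delta$-feasible dispatch solves (i)–(iii), so NO instances have none. The construction has polynomial size, since $p$ and $\Lambda$ are constants. ∎

Step 1 adapts the bounded-influence argument of Austrin, Guruswami and Håstad for $(2+\varepsilon)$-SAT [20]. The spine uses inverter recourse to turn separate voltage limits into one constraint on many capacitors. The hardness persists for arbitrarily light loading, and (9) bounds the AC nonlinearity by a negligible fraction of a step. It therefore comes from the coupling of the two timescales.

## VI. CONCLUSION

On radial feeders satisfying (6), the two-timescale problem of [1] can be approximated by one cone program and a deadband rule, without enumerating capacitor states or over-satisfying loads. Apart from a term quadratic in the loading, any tolerance above half a step gives a switching guarantee that is independent of the number of devices and of the horizon. Unless P = NP, no efficient algorithm guarantees a fixed tolerance below half a step.

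The results are analytical, and we report no simulations. The hardness instances use many inverters and a voltage band that narrows as the instance grows. We have not determined the best dependence on $\omega$, and the model excludes unbalanced phases, in-line regulators and current limits.
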